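# Conditional Vendi Score Convergence: A Short Proof without Eigenvalue Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional-Vendi score measures the diversity of a generative model's outputs after accounting for its prompts. Jalali, Ospanov, Gohari and Farnia proved a finite-sample guarantee for this score by combining Hilbert-space concentration, the Hoffman–Wielandt inequality and two entropy continuity lemmas. We give a proof that needs none of these. One matrix form of $\log x\le x-1$ bounds both the bias of the empirical entropy and the effect of replacing a sample, and McDiarmid's inequality finishes the argument. The theorem follows with smaller constants and without its sample-size and spectral assumptions. The proof also improves the rate from $\tilde O(\sqrt{D/n})$ to $D/n+\tilde O(1/\sqrt n)$, where $D$ is the joint feature dimension. We include short proofs of the companion guarantees for the truncated score and for Conditional-RKE.

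## 1 Introduction

The outputs of a prompt-guided model vary partly because the prompts vary and partly because the model is random. Jalali et al. (2024) introduced the Conditional-Vendi score to measure the second effect. Its logarithm is the difference of the von Neumann entropies of two kernel matrices. Their main convergence result, Theorem 1 of the AISTATS 2026 version, bounds the error made by computing this difference from $n$ samples.

Their proof follows Ospanov and Farnia (2025) and estimates the whole spectrum on the way to its entropy. It imports four results:

1. a Hilbert-space Hoeffding inequality, for the covariance matrix;
2. the Hoffman–Wielandt inequality, to pass to the eigenvalues;
3. a modulus of continuity for $-x\log x$, valid for increments up to $1/e$;
4. an extremal bound for the sum of these moduli over a Euclidean ball.

Quoting the continuity inequality of Fannes (1973) would shorten that argument only by moving the last three steps into a citation.

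We instead treat the empirical entropy as a single real random variable and compare $H(A)$ with the linear function $-\operatorname{Tr}(A\log S)$. Taking $S$ to be the population covariance bounds the bias. Taking $S$ to be the covariance of a neighboring sample, shifted by a small multiple of the identity, bounds the influence of one observation. Beyond the spectral theorem, the only imported result is McDiarmid's inequality, which is also the usual tool for proving item 1.

The contributions are:

- A short proof of the Conditional-Vendi convergence theorem at full strength, contained in Appendices A.1–A.3.
- A sharper rate from the same proof.
- Short proofs of the truncated and Conditional-RKE guarantees.

## 2 Related Work

**Convergence of kernel entropy scores.** Matrix-based conditional entropy is due to Sanchez Giraldo et al. (2015), the Vendi score to Friedman and Dieng (2023), and RKE to Jalali et al. (2023). The closest earlier proofs are those of Ospanov and Farnia (2025) and Jalali et al. (2024), described above. Bach (2022, Proposition 7) bounds the expected error of kernel entropy through an integral representation, under further assumptions on the distribution. Farnia et al. (2026) show that expected log-Vendi increases with $n$ and that Vendi concentrates around its finite-sample mean, so concentration around the mean is not new here. Wu and Farnia (2026) show that the conditional entropy is biased downward.

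**Plug-in entropy estimation.** Our plan comes from the classical analysis of Shannon entropy. Antos and Kontoyiannis (2001) apply bounded differences to the plug-in estimator, and Paninski (2003) bounds its bias by a $\chi^2$-divergence. Acharya et al. (2017) separate bias from fluctuation for von Neumann entropy in a quantum measurement model. Both halves of Lemma 1 below are known. The lower bound is Klein's inequality, and the upper bound is a standard comparison of relative entropy with $\chi^2$ (see Ruskai and Stillinger, 1990). Our contribution is the observation that this one lemma supplies both steps of the classical plan for noncommuting kernel covariances.

## 3 Preliminaries

### 3.1 Kernel covariances and diversity scores

Let $(T_i,X_i)_{i=1}^n$ be i.i.d. prompt–output pairs. The kernels $k_{\mathcal T},k_{\mathcal X}$ are positive semidefinite (PSD) and normalized, so their feature maps $\phi_{\mathcal T},\phi_{\mathcal X}$ take unit-vector values. The feature dimensions are $d_{\mathcal T},d_{\mathcal X}$, and the Gram matrices are $K_T,K_X$.

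For i.i.d. unit vectors $v_1,\dots,v_n$, put

$$\widehat C=\frac1n\sum_{i=1}^n v_iv_i^\top,\qquad C=\mathbb E\,\widehat C .$$

Both are PSD with unit trace. Expanding the square and using $(v_iv_i^\top)^2=v_iv_i^\top$ gives

$$\mathbb E\,\widehat C^{\,2}=\tfrac1n C+\bigl(1-\tfrac1n\bigr)C^2. \tag{1}$$

The choice $v_i=\phi_{\mathcal T}(T_i)$ defines $\widehat C_{\mathcal T},C_{\mathcal T}$. The choice $v_i=\phi_{\mathcal X}(X_i)\otimes\phi_{\mathcal T}(T_i)$ defines $\widehat C_{\mathcal X,\mathcal T},C_{\mathcal X,\mathcal T}$, in dimension $D=d_{\mathcal X}d_{\mathcal T}$. For any matrix $V$, the products $VV^\top$ and $V^\top V$ have the same nonzero eigenvalues. Hence the two empirical covariances have the nonzero spectra of $\frac1nK_T$ and $\frac1nK_X\odot K_T$.

With $H(A)=-\operatorname{Tr}(A\log A)$, natural logarithms and $0\log0=0$, the scores are therefore

$$\log\text{Conditional-Vendi}=H(\widehat C_{\mathcal X,\mathcal T})-H(\widehat C_{\mathcal T}),\qquad \text{Conditional-RKE}=\frac{\|\widehat C_{\mathcal T}\|_{\rm HS}^2}{\|\widehat C_{\mathcal X,\mathcal T}\|_{\rm HS}^2}.$$

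Removing the hats gives the population scores.

The $t$-truncated score replaces $H$ by $H^{(t)}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, padded with zeros if necessary, and let $s_k(A)=\lambda_1+\dots+\lambda_k$. Then $H^{(t)}(A)$ is the Shannon entropy of the truncated spectrum $\bigl(\lambda_i+(1-s_t(A))/t\bigr)_{i\le t}$.

### 3.2 Bounded differences

Throughout, $\delta\in(0,1)$ and $\ell=\log(4/\delta)>1$. We use the inequality of McDiarmid (1989) in the following form. Suppose a real function $f$ of $n$ independent variables changes by at most $c$ when any one variable is replaced. Then, with probability at least $1-\delta/2$,

$$|f-\mathbb Ef|\le c\sqrt{n\ell/2}. \tag{2}$$

## 4 Statistical Convergence of the Conditional Scores

The theorems are numbered as in Jalali et al. (2024) and proved in Appendix A.

**Conditional-Vendi.** Let $\Delta$ be the absolute difference between the logarithms of the empirical and population scores.

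**Theorem 1.** *Suppose $D<\infty$. For every $n\ge1$, with probability at least $1-\delta$,*

$$\Delta\le\frac{1+\sqrt\ell}{\sqrt n}\Bigl[\sqrt D\log(nD)+\sqrt{d_{\mathcal T}}\log(nd_{\mathcal T})\Bigr]\le\sqrt{\frac{16D\ell}{n}}\,\log(nD), \tag{3}$$

*and also*

$$\Delta\le\frac Dn+\sqrt{\frac{8\ell}{n}}\,\log(nD). \tag{4}$$

The original theorem is (3) with $1+\sqrt{2\ell}$ in place of $1+\sqrt\ell$ and $20$ in place of $16$. Its formal statement also assumes $n\ge4e^2(1+\sqrt{2\ell})^2$ and bounds on the population spectra.

Inequality (4) can be much stronger. For $D=512^2$, $n=10^7$ and $\delta=0.05$, the original bound $\sqrt{20D\ell/n}\,\log(nD)$ is about $43$, while (4) is about $0.08$.

**Truncated Conditional-Vendi.** Let $\Delta^{(t)}$ be the same error for the truncated score. The next two theorems allow infinite feature dimensions.

**Theorem 2.** *For all $n,t\ge1$, with probability at least $1-\delta$,*

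$$\Delta^{(t)}\le2(1+\sqrt\ell)\sqrt{\frac tn}\,\log(nt)\le\sqrt{\frac{16t\ell}{n}}\,\log(nt).$$

The original statement again has $1+\sqrt{2\ell}$ and $20$, with the same additional assumptions.

**Conditional-RKE.** Put $a=\|C_{\mathcal X,\mathcal T}\|_{\rm HS}$ and $b=\|C_{\mathcal T}\|_{\rm HS}$.

**Theorem 3.** *If $n\ge4(1+\sqrt\ell)^2/a^2$, then with probability at least $1-\delta$ the empirical and population Conditional-RKE scores differ by at most*

$$\frac{16b^2}{a^3}\cdot\frac{1+\sqrt\ell}{\sqrt n}.$$

The original formal statement takes positive bounds $m_{\mathcal X,\mathcal T}\le a\le M_{\mathcal X,\mathcal T}$ and $m_{\mathcal T}\le b\le M_{\mathcal T}$, and sets $L=m_{\mathcal X,\mathcal T}/M_{\mathcal T}$ and $C_0=2/m_{\mathcal T}+2M_{\mathcal X,\mathcal T}/m_{\mathcal T}^2$. Its hypotheses include $n\ge64(1+\sqrt{2\ell})^2C_0^2/L^2$, and its bound is $32C_0(1+\sqrt{2\ell})/(L^3\sqrt n)$. Theorem 3 implies it because $C_0/L\ge2/a$ and $1/L\ge b/a$.

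## 5 Conclusion and Limitations

The convergence of Conditional-Vendi follows from one elementary trace inequality, used twice, and bounded differences. No estimate of the individual eigenvalues is needed, and avoiding one improves the rate.

The simplification claimed here concerns Theorems 1 and 2, and only the constants improve in Theorem 2. Our proof of Theorem 3 is essentially the original one with its eigenvalue step removed. Jalali et al. also give supplementary results on mixtures of prompts, which are independent of the convergence theorems. Appendix B shows that the Rényi version needs a correction and supplies one. We do not treat the truncated mixture statement.

## A Proofs of the Theorems in Section 4

### A.1 Auxiliary Lemma

**Lemma 1.** *If $A$ is a PSD matrix with unit trace and $S$ is positive definite, then*

$$1-\operatorname{Tr}S\;\le\;-\operatorname{Tr}(A\log S)-H(A)\;\le\;\operatorname{Tr}(A^2S^{-1})-1 .$$

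*Proof.* For $x,y>0$, applying $\log z\le z-1$ to $y/x$ and to $x/y$ gives

$$x-y\le x\log x-x\log y\le x^2/y-x .$$

This also holds at $x=0$. Let $(x_i,e_i)$ and $(y_j,f_j)$ be the eigenpairs of $A$ and $S$ in orthonormal bases. Multiply the inequality for $(x_i,y_j)$ by $\langle e_i,f_j\rangle^2$ and sum, using $\sum_{i,j}g(x_i)h(y_j)\langle e_i,f_j\rangle^2=\operatorname{Tr}\bigl(g(A)h(S)\bigr)$. ∎

### A.2 Auxiliary Concentration Bound

**Proposition 1.** *For i.i.d. unit vectors in $\mathbb R^d$:*

*(a)* $0\le H(C)-\mathbb EH(\widehat C)\le(d-1)/n$.

*(b) With probability at least $1-\delta/2$,* $\;|H(\widehat C)-\mathbb EH(\widehat C)|\le\sqrt{2\ell/n}\,\log(nd)$.

*Proof.* (a) If $Cz=0$ then $\mathbb E\langle z,v_i\rangle^2=0$, so the samples lie in the range of $C$ almost surely. Restricting to this range can only decrease $d$, so we may assume that $C$ is invertible. Apply Lemma 1 with $A=\widehat C$ and $S=C$, and take expectations. By (1),

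$$0\le H(C)-\mathbb EH(\widehat C)\le\operatorname{Tr}\Bigl(\tfrac1nI+\bigl(1-\tfrac1n\bigr)C\Bigr)-1=\frac{d-1}{n}.$$

(b) If $n=1$ or $d=1$ then $H(\widehat C)=0$, so assume $nd\ge4$. Let $A$ and $B$ be the values of $\widehat C$ on two samples that differ in one position. Then $B-A=(uu^\top-ww^\top)/n$ for unit vectors $u,w$. With $S=B+I/(nd)$,

$$H(A)\le-\operatorname{Tr}(A\log S)+\tfrac1n,\qquad H(B)\ge-\operatorname{Tr}(B\log S).$$

The first inequality is the lower bound of Lemma 1. The second is the monotonicity of the scalar logarithm, read in an eigenbasis of $B$. The eigenvalues of $S$ lie in $[\frac1{nd},1+\frac1{nd}]$, so subtracting gives

$$n\bigl(H(A)-H(B)\bigr)\le u^\top(\log S)u-w^\top(\log S)w+1\le\log(1+nd)+1\le2\log(nd).$$

The last step uses $e(1+m)\le m^2$ for $m\ge4$. Exchanging $A$ and $B$ shows that (2) applies with $c=2\log(nd)/n$. ∎

### A.3 Proof of Theorem 1

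With probability at least $1-\delta$, Proposition 1(b) holds for both the joint features ($d=D$) and the prompt features ($d=d_{\mathcal T}\le D$). By part (a), both biases lie in $[0,D/n]$, so they differ by at most $D/n$. This proves (4).

On the same event, each of the two entropies satisfies

$$|H(\widehat C)-H(C)|\le(1+\sqrt\ell)\sqrt{d/n}\,\log(nd).$$

For $2\le d\le n$, this follows from Proposition 1, since $d/n\le\sqrt{d/n}\,\log(nd)$ and $2\ell\le d\ell$. For $d=1$ or $d>n$, it holds because $H(\widehat C)$ and $H(C)$ lie in $[0,\log d]$. Adding the two bounds gives the first inequality of (3). The second follows from $d_{\mathcal T}\le D$ and $\ell>1$. ∎

### A.4 Proof of Theorem 2

We first recall the standard covariance bound (compare Sutherland et al., 2018), with its proof. By (1), $\mathbb E\|\widehat C-C\|_{\rm HS}^2=(1-\operatorname{Tr}C^2)/n\le1/n$. Replacing a sample changes $\|\widehat C-C\|_{\rm HS}$ by at most $\sqrt2/n$. So by (2), with probability at least $1-\delta$, both the joint and prompt covariances satisfy

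$$\|\widehat C-C\|_{\rm HS}\le\rho:=\frac{1+\sqrt\ell}{\sqrt n}. \tag{5}$$

By symmetry and the triangle inequality, it now suffices to prove

$$H^{(t)}(A)-H^{(t)}(B)\le\rho\sqrt t\,\log(nt) \tag{6}$$

for unit-trace PSD operators with $\|A-B\|_{\rm HS}\le\rho$. If $n=1$ or $t=1$, this follows from $0\le H^{(t)}\le\log t$. So assume $nt\ge4$.

The maximum principle of Fan (1949) states that $s_k(A)=\max_\Pi\operatorname{Tr}(\Pi A)$, over orthogonal projections $\Pi$ of rank at most $k$. Cauchy–Schwarz then gives $|s_k(A)-s_k(B)|\le\rho\sqrt k$. Let $p,q$ be the truncated spectra of $A,B$. Their partial sums have the form $s_k+\frac kt(1-s_t)$, so $R_k=\sum_{i\le k}(q_i-p_i)$ satisfies $|R_k|\le2\rho\sqrt t$ and $R_t=0$.

Put $\epsilon=2/\sqrt{nt}$ and $w_i=\max(q_i,\epsilon)$, a nonincreasing sequence in $[\epsilon,1]$. Lemma 1 for diagonal matrices gives $H(p)\le-\sum_i p_i\log w_i+t\epsilon$, while $H(q)\ge-\sum_i q_i\log w_i$. Subtracting and summing by parts,

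$$H(p)-H(q)\le\sum_{k<t}R_k\log\frac{w_k}{w_{k+1}}+t\epsilon\le2\rho\sqrt t\,\log\frac1\epsilon+t\epsilon=\rho\sqrt t\,\log\frac{nt}4+2\sqrt{\frac tn}.$$

Since $\rho\log4\ge2/\sqrt n$, this proves (6). ∎

### A.5 Proof of Theorem 3

For an independent copy $(T',X')$ of $(T,X)$,

$$a^2=\mathbb E\bigl[k_{\mathcal X}(X,X')^2k_{\mathcal T}(T,T')^2\bigr]\le\mathbb E\bigl[k_{\mathcal T}(T,T')^2\bigr]=b^2.$$

Put $u=\rho/a\le\frac12$. On the event (5), each empirical Hilbert–Schmidt norm lies between $1-u$ and $1+u$ times its population value. The empirical score divided by the population score $b^2/a^2$ therefore lies in $[1/z,z]$, where $z=(1+u)^2/(1-u)^2$. Finally, $1-1/z\le z-1=4u/(1-u)^2\le16u$. ∎

## B Mixture Interpretation of the Conditional Entropy

Let $k_{\mathcal T}(s,s')=\exp(-\|s-s'\|^2/2\sigma^2)$. Suppose $T$ is a mixture with label $G$, weights $\omega_i$, component means $\mu_i$ and total variances $\sigma_i^2$. Let $C_i$ be the output kernel covariance given $G=i$. For $\alpha\ge2$, write $\|\cdot\|_\alpha$ for the Schatten or vector norm, and put

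$$N=\Bigl(\sum_i\omega_i^\alpha\|C_i\|_\alpha^\alpha\Bigr)^{1/\alpha},\qquad\Gamma=32\sum_i\omega_i\Bigl[\frac{\sigma_i^2}{\sigma^2}+(i-1)\sum_{j<i}e^{-\|\mu_i-\mu_j\|^2/\sigma^2}\Bigr].$$

The gap between the order-$\alpha$ conditional entropy and the aggregate of the component entropies is

$$E_\alpha=\frac{\alpha}{\alpha-1}\left|\log\frac{\|C_{\mathcal T}\|_\alpha}{\|C_{\mathcal X,\mathcal T}\|_\alpha}-\log\frac{\|\omega\|_\alpha}{N}\right|.$$

Appendix B of Jalali et al. (2024) states that $E_\alpha\le-\frac{2\alpha}{\alpha-1}\log(1-\Gamma/\|\omega\|_\alpha)$. This fails in general.

**Counterexample.** Take one component, $\alpha=2$, and Gaussian kernels of bandwidth $1$ on $\mathbb R$. With probability $\epsilon$, let $X=0$ and let $T$ be uniform on $\{\pm1\}$. Otherwise let $T=0$ and let $X$ be uniform on $[0,R]$. Then $\Gamma=32\epsilon$ and $1-\epsilon\le\|C_{\mathcal T}\|_2\le1$. As $R\to\infty$, we have $N^2\to\epsilon^2$ and $\|C_{\mathcal X,\mathcal T}\|_2^2\to\epsilon^2(1+e^{-4})/2$. Letting $\epsilon\to0$ afterwards, $E_2\to\log\frac{2}{1+e^{-4}}>0$, while the stated bound tends to $0$.

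**Proposition 2.** *If $\sqrt\Gamma<2N$, then $E_\alpha\le-\frac{2\alpha}{\alpha-1}\log\bigl(1-\frac{\sqrt\Gamma}{2N}\bigr)$.*

*Proof.* On $L^2(P_{X,T,G})$, the integral operators with kernels $k_{\mathcal X}k_{\mathcal T}$ and $k_{\mathcal X}\mathbf 1\{G=G'\}$ have the nonzero spectra of $C_{\mathcal X,\mathcal T}$ and $\bigoplus_i\omega_iC_i$, respectively. Since $|k_{\mathcal X}|\le1$, their Hilbert–Schmidt distance is at most $\gamma=\|k_{\mathcal T}(T,T')-\mathbf 1\{G=G'\}\|_{L^2}$. The kernel $k_{\mathcal T}$ is $1/\sigma$-Lipschitz in each argument, so comparison with $k_{\mathcal T}(\mu_G,\mu_{G'})$ gives

$$\gamma\le2\Bigl(\sum_i\omega_i\frac{\sigma_i^2}{\sigma^2}\Bigr)^{1/2}+\Bigl(2\sum_i\sum_{j<i}\omega_i\omega_je^{-\|\mu_i-\mu_j\|^2/\sigma^2}\Bigr)^{1/2}\le\sqrt{\frac{6\Gamma}{32}}\le\frac{\sqrt\Gamma}2 .$$

As $\|\cdot\|_\alpha\le\|\cdot\|_{\rm HS}$, the triangle inequality yields $\bigl|\|C_{\mathcal X,\mathcal T}\|_\alpha-N\bigr|\le\gamma$. Taking $k_{\mathcal X}\equiv1$ yields $\bigl|\|C_{\mathcal T}\|_\alpha-\|\omega\|_\alpha\bigr|\le\gamma$. Since $N\le\|\omega\|_\alpha$, both relative errors are at most $\gamma/N$, and taking logarithms completes the proof. ∎
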